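# Exactly scalable chance constrained sets: A classification of shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic scaling approximates a chance constrained set by dilating a fixed shape about a center. In this paper, we ask which shapes can be *exact*: the chance constrained sets of a random system of linear inequalities in dimension $n\ge2$ should be dilates of the shape, not all equal, at every sufficiently small violation level. We give a complete answer for a single inequality whose normalized coefficient vector has a finite moment of some positive order. Bounded vectors produce precisely the convex bodies with real-analytic boundary and positive Gauss curvature. Unbounded vectors with all moments finite produce precisely the ellipsoids, dilated about any interior point. Vectors with moment index $\alpha\in(0,\infty)$ produce precisely the unit balls of one-sided $L_\alpha$ gauges. Joint constraints behave differently. Two bounded rows produce every smooth convex body of positive curvature, while a polytope needs as many rows as it has facets if the normalized rows have finite mean.

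## 1 Introduction

A chance constraint requires a design to meet uncertain specifications with probability at least $1-\varepsilon$. The set of such designs is usually nonconvex and hard to compute, so applications such as stochastic predictive control replace it with a simpler set. In the probabilistic scaling approach of Mammarella, Mirasierra, Lorenzen, Alamo and Dabbene [1], which develops [2], the designer selects a center and a simple approximating set (SAS). Samples then determine how much the SAS may be dilated.

The approach presumes that one shape can represent the chance constrained set. In the first example of [1] this is literally true: the constraints are random tangents to a circle, and the chance constrained set is a dilate of the robust disc. We ask which other shapes can play the role of the disc.

For one inequality with finite variance, a familiar moment argument leaves only ellipsoids if all projections of the coefficient vector must have the same law up to scale. However, chance constraints are used at small $\varepsilon$, and this regime has a different answer. With a bounded coefficient vector, **every** analytic, positively curved convex body occurs, and no other shape does. With an unbounded vector having all moments, only ellipsoids remain. Neither necessity statement assumes a density, symmetry or any regularity of the shape. We also settle the heavy-tailed case of positive index, and show that a second row removes the need for analyticity.

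Section 2 formulates the problem and Section 3 reviews related work. Section 4 states the classification. Sections 5 and 6 treat the two SAS families of [1], and Section 7 applies the results to set membership estimation. Section 8 lists what remains open. The longer proofs are in the Appendix.

### 1.1 Notation

Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and smooth means $C^\infty$. The letters $c,C$ denote positive constants that may change.

A *shape* is a set $S=\{\theta\in\mathbb R^n:h(\theta)\le1\}$ whose *gauge* $h$ is continuous, positively homogeneous of degree one, and positive off the origin. For convex $S$, we write $h_*(a)=\max_{\theta\in S}a^\top\theta$, and $K=\{h_*\le1\}$ is the polar body.

A shape is of class $C^\omega_+$ (respectively $C^\infty_+$) if it is convex and its boundary is real-analytic (respectively smooth) with positive Gauss curvature everywhere. Equivalently, off the origin $h^2$ is analytic (smooth) with positive definite Hessian. Since $h_*^2/2$ is the Legendre transform of $h^2/2$, this is also equivalent to the same condition on $h_*^2$. In that case $\nabla h:\partial S\to\partial K$ is a diffeomorphism.

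## 2 Problem formulation

As in [1], consider $n_\ell$ uncertain linear inequalities
$$f_\ell(w)^\top\theta\le g_\ell(w),\qquad \ell=1,\dots,n_\ell,\tag{1}$$
where $\theta\in\mathbb R^n$ and $w$ is random.

**Definition 1 (Chance constrained set).** Let $\mathsf{Viol}(\theta)$ be the probability that at least one inequality in (1) fails. The chance constrained set of level $\varepsilon$ is $\mathbb X_\varepsilon=\{\theta:\mathsf{Viol}(\theta)\le\varepsilon\}$.

**Definition 2 (Exact shape).** A shape $S$ is *exact* for (1) if there are $\theta_c\in\mathbb R^n$, $\varepsilon_0\in(0,1)$ and a nonconstant function $\gamma:(0,\varepsilon_0]\to(0,\infty)$ such that
$$\mathbb X_\varepsilon=\theta_c+\gamma(\varepsilon)S\qquad\text{for all }\varepsilon\in(0,\varepsilon_0].\tag{2}$$

We require $\gamma$ to be nonconstant in order to exclude cases, such as finitely supported uncertainty, in which $\mathbb X_\varepsilon$ simply equals the robust set $\mathbb X_0$.

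**Example 1.** Take the constraint $w^\top\theta\le1$. If $w$ is uniform on the unit circle, as in [1, Example 1], then $\mathbb X_\varepsilon$ is the disc of radius $1/\cos(\pi\varepsilon)$ for $\varepsilon<1/2$. If $w$ is a nondegenerate centered Gaussian vector, a centered ellipsoid is exact. If $w$ has independent standard Cauchy entries, the $\ell_1$ ball is exact.

**Problem 1.** Determine the shapes that are exact for some constraint, given the number of rows and the tail behavior of the uncertainty.

## 3 Overview of related results

### 3.1 Exact and asymptotic reformulations

Closed forms for $\mathbb X_\varepsilon$ are classical for Gaussian and radial laws [3,4]. Recent work derives scaling limits of chance constrained programs as $\varepsilon\to0$ under light- and heavy-tail assumptions [5,6]. These results start from a class of distributions. Problem 1 is the inverse question, and it asks for equality on an interval of levels.

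### 3.2 Multidimensional versions

Eaton [7] studied vectors $a$ such that $a^\top\theta/h(\theta)$ has the same law for all $\theta\ne0$; see also [8]. Finite variance then forces $h^2$ to be quadratic. Without moment assumptions, Koldobsky [9] proved that the gauge embeds in $L_0$. By Lemma 1 below, the one-row case of Problem 1 asks for equality of the upper tails only. Our heavy-tail argument adapts the moment method of this literature. The other two cases need different arguments.

### 3.3 Floating bodies and Radon transforms

Schütt and Werner [10] showed that a convex body homothetic to a sequence of its floating bodies, with cap volumes tending to zero, is an ellipsoid. See [11] for refinements and [12] for the connection with halfspace depth. There the measure is uniform, whereas here it is free.

Radon transforms of a prescribed form on all hyperplanes are also known to force balls or ellipsoids [13–15]. As in [13], we use the fact that moments of projections are polynomials in the direction. Since we control only the tails, we obtain approximate polynomial identities rather than exact ones. We are not aware of an earlier characterization of analytic convex bodies by such a tail condition.

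## 4 The classification of exact shapes

### 4.1 Reduction to a tail identity

**Lemma 1.** *Suppose that $S$ is exact, and put $\tau_\ell=g_\ell-f_\ell^\top\theta_c$. Almost surely $\tau_\ell\ge0$, with equality only if $f_\ell=0$. Define the normalized rows $a_\ell=f_\ell/\tau_\ell$, with $0/0=0$, and let $Y(\theta)=\max_\ell(a_\ell^\top\theta)_+$. There are $t_0>0$ and a function $\Psi$, not identically zero on $(t_0,\infty)$, such that*
$$\Pr\{Y(\theta)>t\,h(\theta)\}=\Psi(t)\qquad(\theta\ne0,\ t\ge t_0).\tag{3}$$
*Conversely, if random vectors $a_\ell$ satisfy (3) with $\Psi$ continuous and $\Psi(t_0)>0$, then $S$ is exact for the system $a_\ell^\top\theta\le1$.*

*Proof:* By (2), $\mathsf{Viol}(\theta_c)=0$, so $\tau_\ell\ge0$ almost surely. Suppose $\Pr\{\tau_\ell=0,f_\ell\ne0\}>0$. Then for some signed coordinate vector $v$, $\mathsf{Viol}(\theta_c+sv)$ has a positive lower bound over all $s>0$. This is impossible, because $\theta_c$ is interior to every $\mathbb X_\varepsilon$ with $\varepsilon>0$.

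Hence $\mathsf{Viol}(\theta_c+\theta)=\Pr\{Y(\theta)>1\}$. When $h(\theta)\le\gamma(\varepsilon_0)$, this number equals $\inf\{\varepsilon\in(0,\varepsilon_0]:h(\theta)\le\gamma(\varepsilon)\}$, which depends only on $h(\theta)$. This gives (3) with $t_0=1/\gamma(\varepsilon_0)$. Since $\gamma$ is nondecreasing and nonconstant, $\gamma(\varepsilon_1)<\gamma(\varepsilon_0)$ for some $\varepsilon_1$. Then $\Psi>\varepsilon_1$ on $[t_0,1/\gamma(\varepsilon_1))$.

Conversely, for $0<\varepsilon<\Psi(t_0)$ let $t(\varepsilon)$ be the least solution of $\Psi(t)=\varepsilon$. The violation probability is nondecreasing along rays from the origin, so $\mathbb X_\varepsilon=S/t(\varepsilon)$. The function $t(\cdot)$ is injective. ∎

**Definition 3 (Tail type).** Put $|a|=\max_\ell|a_\ell|$. The constraint is *bounded* if $|a|$ is essentially bounded. It is *light-tailed* if $|a|$ is unbounded and has all moments finite. It is *heavy-tailed of index $\alpha$* if $\alpha=\sup\{p\ge0:\mathbb E|a|^p<\infty\}$ lies in $(0,\infty)$.

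These types refer to the normalized rows. They cover every case except that in which no moment of positive order is finite.

Let $\nu$ be the measure on $(t_0,\infty)$ with $\nu((t,\infty))=\Psi(t)$. By (3), it is the law of $Y(\theta)/h(\theta)$ restricted to $(t_0,\infty)$, for every $\theta\ne0$. Write
$$m_p=\int t^p\,d\nu,\qquad t^*=\sup\operatorname{supp}\nu\in(t_0,\infty],$$
so that $m_k^{1/k}\to t^*$. Taking $\theta$ to be the signed coordinate vectors shows that the constraint is bounded if and only if $t^*<\infty$, and that $\mathbb E|a|^p<\infty$ if and only if $m_p<\infty$.

### 4.2 Individual chance constraints

**Theorem 1 (Exact shapes for one row).** *Let $S\subset\mathbb R^n$, $n\ge2$, be a shape, and consider constraints with $n_\ell=1$.*

*i) $S$ is exact for some bounded constraint if and only if it is of class $C^\omega_+$.*

*ii) $S$ is exact for some light-tailed constraint if and only if it is an ellipsoid. The origin may be any interior point of the ellipsoid.*

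*iii) $S$ is exact for some heavy-tailed constraint of index $\alpha\in(0,\infty)$ if and only if, for some finite positive measure $\sigma$ on the unit sphere,*
$$h(\theta)^\alpha=\int(u^\top\theta)_+^\alpha\,d\sigma(u)\qquad(\theta\in\mathbb R^n).\tag{4}$$

*In i) and ii), the normalized row can be chosen to have a bounded density.*

The proof is in Appendices A.1–A.5.

**Example 2.** The shape $\{\theta_1^4+\theta_1^2\theta_2^2+\theta_2^4\le1\}$ is of class $C^\omega_+$. It is exact for some bounded row, but for no light-tailed row. The shape $\{\theta_1^4+\theta_2^4\le1\}$ has points of zero curvature, so it is exact for neither type. It is exact for a row of index $4$.

**Remark 1 (One ray suffices).** Suppose that $S$ is exact and $\varepsilon\le\varepsilon_0$, and fix $\theta_0\in\partial S$. Then $\theta_c+\gamma S\subseteq\mathbb X_\varepsilon$ if and only if $\theta_c+\gamma\theta_0\in\mathbb X_\varepsilon$. Applying the scaling algorithm of [1] to the segment $[0,\theta_0]$ therefore certifies the whole dilate of $S$. Applied to $S$ itself, the algorithm may still be conservative: for the random tangents of Example 1, it always returns the robust disc.

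### 4.3 Joint chance constraints

The analyticity in Theorem 1 is specific to a single row.

**Theorem 2 (Two rows).** *Every shape of class $C^\infty_+$ in $\mathbb R^n$, $n\ge2$, is exact for some bounded constraint with $n_\ell=2$.*

The proof, in Appendices A.6–A.7, solves the one-row problem to finite order. It then cancels the remaining error through the dependence between two identically distributed rows.

## 5 Candidate SAS: Polytopes

Sampled polytopes form the first SAS family in [1]. Under a first moment assumption, they are exact only for a trivial reason.

**Theorem 3 (Polytopes).** *Let the shape $S$ be a convex polytope. It is exact for some constraint with $n_\ell$ rows and $\mathbb E|a|<\infty$ if and only if it has at most $n_\ell$ facets. For any such constraint, almost every realization of (1) either holds on all of $\mathbb X_{\varepsilon_0}$ or defines a set of the form $\theta_c+\gamma S$.*

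*Proof:* Suppose that $S$ is exact, and let $\psi(t)=\sqrt{1+(t-t_0)_+^2}-1$. This function is convex, nondecreasing, of linear growth, zero up to $t_0$ and strictly convex afterwards. By (3), $\mathbb E\psi(Y(\theta))$ has the same finite value at all $\theta\in\partial S$.

If $\theta,\theta'$ lie in one facet, so does their midpoint, and
$$\psi\Big(Y\big(\tfrac{\theta+\theta'}2\big)\Big)\le\psi\Big(\tfrac{Y(\theta)+Y(\theta')}2\Big)\le\tfrac12\psi(Y(\theta))+\tfrac12\psi(Y(\theta')).$$
The outer terms have equal expectations, so equality holds almost surely. This forces $\max\{Y(\theta),t_0\}=\max\{Y(\theta'),t_0\}$.

Apply this to a countable dense subset of each facet. Since $Y$ is continuous and $\partial S$ is connected, $\max\{Y,t_0\}$ is almost surely constant on $\partial S$. If the constant is $t_0$, the realization holds on $\mathbb X_{\varepsilon_0}$. Otherwise $Y$ is a positive multiple of $h$. The second case has positive probability, so $S$ is an intersection of at most $n_\ell$ half-spaces.

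Conversely, if $S=\{\theta:A\theta\le\mathbf1\}$, use the constraint $wA\theta\le\mathbf1$ with $w$ uniform on $[0,1]$. ∎

The Cauchy case of Example 1 shows that the moment assumption cannot be dropped.

## 6 Candidate SAS: Norm-based sets

The second family in [1] consists of the sets $H\mathbb B_p^s$, where $\mathbb B_p^s$ is the unit $\ell_p$ ball of $\mathbb R^s$ and $H\in\mathbb R^{n\times s}$ need not be square. Let $p^*$ be the exponent dual to $p$.

**Corollary 1.** *Let $H$ have rank $n$ and let $1\le p\le\infty$. The shape $H\mathbb B_p^s$ is exact for some bounded one-row constraint if and only if one of the following holds:*

*i) $p=2$;*

*ii) $p^*\in\{4,6,8,\dots\}$, and the columns of $H$ are not contained in a union of two hyperplanes through the origin.*

*Proof:* We check when the shape is of class $C^\omega_+$. For $p\in\{1,\infty\}$ it is a polytope, so it is not. Otherwise put $q=p^*$, so that $h_*(a)^q=\sum_i|H_i^\top a|^q$, where $H_i$ are the columns.

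Discard zero columns and combine the terms of parallel ones. Inspecting a nonzero point on exactly one hyperplane $H_i^\perp$ shows that $h_*$ is analytic off the origin if and only if $q$ is an even integer.

The case $q=2$ gives an ellipsoid. For even $q\ge4$, the curvature condition says that $h_*^q$ has positive definite Hessian off the origin, that is,
$$\sum_i(H_i^\top a)^{q-2}(H_i^\top v)^2>0\qquad\text{for all }a,v\ne0.$$
This fails exactly when all columns lie in some $a^\perp\cup v^\perp$. ∎

The condition on the columns is the complement property of phase retrieval [16]. It requires $s\ge2n-1$, and for such $s$ it holds whenever every $n$ columns are independent. Thus square matrices give only ellipsoids, while nonsquare matrices give further exact shapes.

## 7 Example: Probabilistic set membership estimation

The estimation problem of [1] uses the constraint $|y-x^\top\theta|\le\bar e$, with random regressor $x$, random output $y$ and fixed $\bar e>0$. It has two rows, but it is as rigid as a single row.

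**Corollary 2.** *Suppose that $S$ is exact for this constraint, and that the constraint has one of the types in Definition 3. Then $S$ satisfies the corresponding condition of Theorem 1. In particular, if $\mathbb X_0$ has nonempty interior, every exact shape is of class $C^\omega_+$.*

*Proof:* The two inequalities never fail together. Keeping one of them, selected by an independent fair coin, therefore halves $\mathsf{Viol}$. This preserves exactness and the tail type, so Theorem 1 applies.

Finally, $\mathbb X_0=\theta_c+\gamma(0^+)S$. If this set has nonempty interior, then $\gamma(0^+)>0$. Hence $\Psi$ vanishes for large $t$, and the constraint is bounded. ∎

## 8 Conclusions and future directions

For one row with a finite moment of positive order, the tail type determines the class of exact shapes. For several rows, we have settled smooth positively curved bodies and, under a first moment assumption, polytopes.

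We do not classify rows with no finite moment of positive order, or general nonsmooth shapes for joint constraints. The constructions for bounded rows give no explicit lower bound on $\varepsilon_0$. It would also be interesting to know which shapes remain exact when every constraint must be tangent to the robust set, as in the disc example.

## Appendix

In A.1–A.5 there is one normalized row, denoted $a$. We use Bernstein's growth inequality, applied to each variable in turn:

**(B)** If a polynomial of degree at most $k$ is bounded by $1$ on a real cube $Q$, then for each $R>1$ it is bounded by $R^{nk}$ on a complex neighborhood $Q_R$ of $Q$. The sets $Q_R$ depend only on $Q$ and $R$, and they exhaust $\mathbb C^n$.

### A.1 Proof of Theorem 1 i): necessity

Rescale $a$ so that $t^*=1>t_0$. By (3), $h(\theta)=\operatorname{ess\,sup}a^\top\theta$, so $S$ is convex.

*Polynomial approximation.* Fix $\theta_0\in\partial S$ and $t_0<t_1<t_2<q<1$. Define
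$$\mathcal E=\{a^\top\theta_0>t_1\},\qquad P_k(z)=m_k^{-1}\,\mathbb E\big[(a^\top z)^k\mathbf 1_{\mathcal E}\big]\quad(z\in\mathbb C^n).$$
Since $a$ is bounded, for $\theta$ in a small real cube $Q$ centered at $\theta_0$ we have, up to a null set,
$$\{a^\top\theta>t_2h(\theta)\}\subseteq\mathcal E\subseteq\{a^\top\theta>t_0h(\theta)\}.$$
Thus (3) gives $0\le h^k-P_k\le h^kt_2^k/m_k$ on $Q$. As $m_k^{1/k}\to1$,
$$P_k=h^k\,(1+O(q^k))\quad\text{uniformly on }Q.\tag{5}$$
Shrink $Q$ so that $q\max_Qh^2<1$. Then $P_{2k}-P_k^2$ is exponentially small on $Q$. By (B) with $R$ close to $1$, there are $r\in(0,1)$, an integer $k_0$ and a complex neighborhood $U$ of $\theta_0$ such that
$$|P_{2k}-P_k^2|\le r^{4k}\quad\text{on }U\text{ for all }k\ge k_0.\tag{6}$$

*Analyticity.* We extract $k$-th roots as in the construction of the Böttcher coordinate in complex dynamics. Choose $k_1\ge k_0$ with $2r^{k_1}\le\frac12$ and $|P_{k_1}(\theta_0)-1|<\frac12$. Shrink $U$ so that $|P_{k_1}-1|<\frac12$ on $U$ and $U\cap\mathbb R^n\subseteq Q$. From now on $k$ runs through $k_1,2k_1,4k_1,\dots$.

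By induction, $|P_k|\ge2r^k$ on $U$, since (6) gives $|P_{2k}|\ge4r^{2k}-r^{4k}\ge2r^{2k}$. It follows that $|P_{2k}/P_k^2-1|\le r^{2k}/4$. Using principal logarithms, put
$$L_{k_1}=\frac1{k_1}\log P_{k_1},\qquad L_{2k}=L_k+\frac1{2k}\log\frac{P_{2k}}{P_k^2}.$$
These functions are holomorphic on $U$, real at real points, and satisfy $P_k=e^{kL_k}$. They converge uniformly to a holomorphic function $L$, with
$$k\,|L_k-L|\le r^{2k}.\tag{7}$$
By (5), $L=\log h$ at real points. Hence $h$ is analytic near $\theta_0$, and therefore everywhere off the origin.

*Curvature.* Suppose that $v\ne0$ satisfies $v^\top\nabla h(\theta_0)=0$ and $v^\top\nabla^2h(\theta_0)v=0$. The tangent line $\theta_0+sv$ avoids the origin, and $h$ is analytic and unbounded on it. So
$$h(\theta_0+sv)=1+bs^d+O(s^{d+1})\qquad\text{with }b\ne0,\ d\ge3.$$
Let $c_{k,j}$ be the coefficient of $s^j$ in $P_k(\theta_0+sv)$. We have $P_k=h^ke^{k(L_k-L)}$, so (7) and Cauchy's estimates give
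$$c_{k,2}=O(r^{2k}),\qquad c_{k,d}=kb+O(kr^{2k}).$$
On the other hand, $Z=a^\top v/a^\top\theta_0$ is bounded on $\mathcal E$, and
$$c_{k,j}=\binom kj m_k^{-1}\,\mathbb E\big[(a^\top\theta_0)^kZ^j\mathbf1_{\mathcal E}\big].$$
Since $a^\top\theta_0>0$ and $|Z|^d\le CZ^2$ on $\mathcal E$, we get $|c_{k,d}|\le Ck^dc_{k,2}\to0$. This is a contradiction. ∎

### A.2 Properties 1 and 2

**Property 1.** *Let $D(\xi,p)$ and $u(\xi,p)$ be analytic near $(0,p_0)$, with $\xi\in\mathbb R^d$. Suppose that each $D(\cdot,p)$ has a nondegenerate minimum, of value $0$, at $\xi=0$. For an integer $j\ge0$ and small $r\ge0$, integration near $\xi=0$ gives*
$$\int_{D\le r}(r-D)^ju\,d\xi=r^{j+d/2}A(r,p),$$
*where $A$ is analytic near $(0,p_0)$. Moreover, $A(0,p)=c_j(p)u(0,p)$, with $c_j$ positive, analytic and independent of $u$. The same holds with "smooth" in place of "analytic".*

*Proof:* The Morse lemma with parameters gives coordinates in which $D$ is the squared norm. With $\tilde u$ denoting $u$ times the Jacobian, the integral is
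$$r^{j+d/2}\int_{|\zeta|\le1}(1-|\zeta|^2)^j\,\tilde u(\sqrt r\,\zeta,p)\,d\zeta.$$
The last integral is even in $\sqrt r$, hence analytic in $(r,p)$. In the smooth case, use Whitney's theorem that a smooth even function of $s$ is a smooth function of $s^2$, also with parameters [17]. ∎

We apply this to sections of $K$, for $S$ of class $C^\omega_+$ or $C^\infty_+$. Given a function $\rho$ on $K$ and $\theta\in\partial S$, let $R_\theta$ be the density of the image of $\rho\,da$ under $a\mapsto a^\top\theta$. Since $h_*(a)\ge a^\top\theta$, its values near $t=1$ depend only on $\rho$ near $\partial K$.

Parametrize $\{a^\top\theta=t\}$ by $a=t(\nabla h(\theta)+\xi)$ with $\xi\perp\theta$. Put $r=1-t$ and $D=1-1/h_*(\nabla h(\theta)+\xi)$. Then $1-h_*(a)=(r-D)/(1-D)$, and $D$ has a nondegenerate minimum at $\xi=0$ because $\partial K$ is positively curved. Suppose $\rho=(1-h_*)^ju$ near $\partial K$, with $u$ analytic (smooth). Property 1, with parameter $(\theta,t)$, gives
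$$R_\theta(1-r)=r^{j+(n-1)/2}A(r,\theta),\qquad A(0,\theta)=c_j(\theta)\,u(\nabla h(\theta)),\tag{8}$$
with $A$ and $c_j>0$ analytic (smooth). By compactness, the range of $r$ can be chosen independently of $\theta$.

The next property is a local form of the saddlepoint expansion of Daniels [18]. The convergence in part a) is an instance of analytic stationary phase [19].

**Property 2.** *Let $S$ be of class $C^\omega_+$, and put $\phi=h^2/2$ and $\phi^*=h_*^2/2$. There are analytic functions $b_j$ on $\mathbb R^n\setminus\{0\}$, positively homogeneous of degree $-2j$, with $b_0>0$, such that:*

*a) the series $\sum_jb_j(a)r^j/j!$ converges to an analytic function near $(a_0,0)$, for each $a_0\ne0$;*

*b) for each $\theta\ne0$, each small enough ball $B$ centered at $\nabla\phi(\theta)$, and each $J\ge1$, as $\lambda\to\infty$,*
$$\Big(\frac\lambda{2\pi}\Big)^{n/2}\int_Be^{\lambda(a^\top\theta-\phi^*(a)-\phi(\theta))}\sum_{j<J}b_j(a)\lambda^{-j}\,da=1+O(\lambda^{-J}).\tag{9}$$

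*Proof:* For $a\ne0$, let $x=\nabla\phi^*(a)$ and $D(\xi,a)=\phi(x+\xi)-\phi(x)-a^\top\xi$. By Property 1,
$$\operatorname{vol}\{\xi:D\le r\}=r^{n/2}\sum_jA_j(a)r^j,$$
where the series is jointly analytic and $A_0>0$. Define
$$b_j=(-1)^j(2\pi)^{-n/2}\,\Gamma(j+1+n/2)\,A_j.$$
Homogeneity follows from $D(s\xi,sa)=s^2D(\xi,a)$. Part a) holds because $\Gamma(j+1+n/2)/j!$ grows polynomially.

For b), fix $\theta$, put $a_0=\nabla\phi(\theta)$, and extend $\phi$ holomorphically near $\theta$. Choose a small cube $Q$ centered at $0$ on which $\operatorname{Re}D(i\xi,a)\le-c|\xi|^2$ for all $a$ near $a_0$. Watson's lemma gives
$$\Big(\frac\lambda{2\pi}\Big)^{n/2}\int_Qe^{-\lambda D(\xi,a)}d\xi\sim\sum_jb_j(a)(-\lambda)^{-j}.$$
We claim that, uniformly for $a$ near $a_0$,
$$\Big(\frac\lambda{2\pi}\Big)^{n/2}\int_Qe^{\lambda D(i\xi,a)}d\xi\sim\sum_jb_j(a)\lambda^{-j}.\tag{10}$$
Indeed, after substituting $\xi=\zeta/\sqrt\lambda$, both integrands equal $\exp(-s^{-2}D(s\zeta,a))$, with $s=\lambda^{-1/2}$ and $s=i\lambda^{-1/2}$ respectively. Along both rays, each derivative in $s$ is bounded by a polynomial in $|\zeta|$ times $e^{-c|\zeta|^2}$. Taylor expansion and termwise integration therefore give the same series in $s$. This proves (10).

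Now put $G_a(z)=\phi(z)-\phi(\theta)-a^\top(z-\theta)$ and
$$I_\lambda(a)=\Big(\frac\lambda{2\pi}\Big)^n\int_Qe^{\lambda G_a(\theta+i\xi)}d\xi.$$
We evaluate $\int_BI_\lambda$ in two ways.

First, translate the contour from $\theta+iQ$ to $x+iQ$. If $B$ is small and $a\in B$, then $\operatorname{Re}G_a\le-c$ on the lateral boundary $[\theta,x]+i\partial Q$. By Stokes' theorem, the error is exponentially small. On the new contour,
$$G_a(x+i\xi)=a^\top\theta-\phi^*(a)-\phi(\theta)+D(i\xi,a).$$
Also $a^\top\theta-\phi^*(a)-\phi(\theta)\le-c|a-a_0|^2$ on $B$. By (10), the left side of (9) equals $\int_BI_\lambda+O(\lambda^{-J})$.

Second, note that $G_a(\theta+i\xi)=D(i\xi,a_0)-i(a-a_0)^\top\xi$. Insert in $I_\lambda$ a smooth cutoff $\chi$, supported inside $Q$ and equal to $1$ near $0$. The error is again exponentially small. The functions
$$u_\lambda(\zeta)=\chi(\zeta/\sqrt\lambda)\,e^{\lambda D(i\zeta/\sqrt\lambda,\,a_0)},\qquad\lambda\ge1,$$
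form a bounded set in the Schwartz space, and hence so do their Fourier transforms $\hat u_\lambda$. Up to an exponentially small error,
$$\int_BI_\lambda=(2\pi)^{-n}\int_{\sqrt\lambda(B-a_0)}\hat u_\lambda=u_\lambda(0)+O(\lambda^{-J})=1+O(\lambda^{-J}).\qquad∎$$

### A.3 Proof of Theorem 1 i): sufficiency

Let $S$ be of class $C^\omega_+$, and define
$$\rho(a)=\sum_{j\ge0}\frac{b_j(a)}{j!}\Big(\frac12-\phi^*(a)\Big)^j.$$
By Property 2, the series converges near $\partial K=\{\phi^*=\frac12\}$ to a positive analytic function. Keep it on a thin shell $\{1-\eta\le h_*\le1\}$ inside this neighborhood, and set $\rho=0$ elsewhere. We show that $R_\theta(t)$ does not depend on $\theta\in\partial S$ for $t$ near $1$.

Consider
$$W_\lambda(a)=\lambda\int_0^\infty e^{-\lambda s^2/2}\rho(a/s)\,s\,ds.$$
With $v=s^2/2$, homogeneity gives
$$\rho(a/s)=\sum_j\frac{b_j(a)}{j!}(v-\phi^*(a))^j\qquad\text{for }\phi^*(a)\le v\le\frac{\phi^*(a)}{(1-\eta)^2},$$
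and $\rho(a/s)=0$ otherwise. Hence $0\le W_\lambda\le Ce^{-\lambda\phi^*}$ everywhere. By Watson's lemma, locally uniformly off the origin,
$$W_\lambda=e^{-\lambda\phi^*}\Big(\sum_{j<J}b_j\lambda^{-j}+O(\lambda^{-J})\Big).$$
For $\theta\in\partial S$, the function $a^\top\theta-\phi^*(a)$ attains its maximum $\frac12$ only at $\nabla\phi(\theta)$, and it decreases quadratically at infinity. Thus (9) yields, for every $J$,
$$\int e^{\lambda a^\top\theta}W_\lambda(a)\,da=(2\pi/\lambda)^{n/2}e^{\lambda/2}\big(1+O(\lambda^{-J})\big).\tag{11}$$
By Fubini's theorem, the left side equals $\int R_\theta(t)k_\lambda(t)\,dt$, where
$$k_\lambda(t)=\lambda\int_0^\infty s^{n+1}e^{\lambda(st-s^2/2)}ds.$$
This kernel is positive and increasing in $t$. For $t\in[\frac12,1]$ and $\lambda\ge1$, it lies between two constant multiples of $\sqrt\lambda\,e^{\lambda t^2/2}$.

By (8), there is $t_0\in(\frac12,1)$ such that every $(1-t)^{-(n-1)/2}R_\theta(t)$ extends analytically to a neighborhood of $[t_0,1]$. Suppose that $R_\theta$ and $R_{\theta'}$ differ somewhere on this interval. By analyticity, after interchanging them if necessary, $R_\theta-R_{\theta'}\ge c(1-t)^d$ on some interval $[t_1,1]$, with $t_0<t_1<1$ and $d$ finite. Then, for large $\lambda$,
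$$\int(R_\theta-R_{\theta'})k_\lambda\,dt\ \ge\ c\lambda^{-d-1/2}e^{\lambda/2}-C\sqrt\lambda\,e^{\lambda t_1^2/2}.$$
This contradicts (11) for large $J$.

A vector with the bounded density $\rho/\int\rho$ therefore satisfies (3), with $\Psi$ continuous and $\Psi(t_0)>0$. Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 1 ii)

*Necessity.* All $m_k$ are finite and $m_k^{1/k}\to\infty$. Define the homogeneous polynomials $p_k(z)=m_k^{-1}\mathbb E(a^\top z)^k$. Applying (3) to $\theta$ and to $-\theta$ gives, for real $\theta$,
$$p_k(\theta)=h(\theta)^k+(-h(-\theta))^k+e_k(\theta),\qquad|e_k(\theta)|\le(C|\theta|)^k/m_k.$$
Define homogeneous polynomials $U_k$ of degree $k$ by the formal identity
$$\sum_{k\ge0}U_k(z)t^k=\exp\Big(-\sum_{k\ge1}p_k(z)\frac{t^k}k\Big).$$
For real $z=\theta$, the right side is
$$(1-th(\theta))\,(1+th(-\theta))\exp\Big(-\sum_{k\ge1}e_k(\theta)\frac{t^k}k\Big).\tag{12}$$
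This function is entire in $t$, and it is bounded on each disc uniformly for $\theta\in[-1,1]^n$. By Cauchy's estimates, $\max_{[-1,1]^n}|U_k|^{1/k}\to0$. By (B), $U=\sum_kU_k$ is entire on $\mathbb C^n$, with $U(0)=1$.

For $z\in\mathbb C^n$, list the reciprocals of the zeros of $t\mapsto U(tz)$, with multiplicity, so that $|\lambda_1(z)|\ge|\lambda_2(z)|\ge\cdots$. Pad a finite list with zeros. The moduli are continuous in $z$ by Hurwitz's theorem. By (12), the nonzero entries at a real $\theta\ne0$ are exactly $h(\theta)$ and $-h(-\theta)$.

We claim that $\lambda_3\equiv0$. Let $u=\log|\lambda_1\lambda_2\lambda_3|$. At a point where $u$ is finite, take a zero-free circle $|t|=R$ enclosing at least three zeros. For nearby $z$, the reciprocals of the enclosed zeros are the roots of a monic polynomial with holomorphic coefficients. The same is true of their products taken three at a time.

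The logarithm of the largest root modulus of such a polynomial is plurisubharmonic; this is Vesentini's theorem on the spectral radius [20], applied to the companion matrix. Where $u=-\infty$, the submean inequality is trivial. So $u$ is plurisubharmonic on $\mathbb C^n$ or identically $-\infty$. It equals $-\infty$ on $\mathbb R^n$, which is not pluripolar, and the claim follows.

The functions $s_1=\lambda_1+\lambda_2$ and $s_2=\lambda_1\lambda_2$ are therefore continuous, and they are holomorphic where $s_2\ne0$. Radó's theorem says that a continuous function that is holomorphic off its zero set is holomorphic. Hence $s_2$ is entire. Since $s_2\not\equiv0$, Riemann's removable singularity theorem shows that $s_1$ is entire too.

These functions are homogeneous of degrees $1$ and $2$, so they are a linear and a quadratic form. On $\mathbb R^n$ this reads
$$h(\theta)-h(-\theta)=v^\top\theta,\qquad h(\theta)h(-\theta)=\theta^\top M\theta,$$
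where necessarily $M\succ0$. Now $h(\theta)\le1$ is equivalent to $(1-h(\theta))(1+h(-\theta))\ge0$. Thus $S$ is the ellipsoid $\{\theta^\top M\theta+v^\top\theta\le1\}$.

*Sufficiency.* After a linear change of variables, $S=\{|\theta+b|\le1\}$ with $|b|<1$. Let
$$G(a)=(2\pi)^{-n/2}|a|^{1-n/2}\,\mathsf K_{n/2-1}(|a|)$$
be the fundamental solution of $1-\Delta$, where $\mathsf K$ denotes the modified Bessel function. It is positive, and $\int e^{\zeta^\top a}G(a)\,da=(1-|\zeta|^2)^{-1}$ for $|\zeta|<1$. Its gradient is locally integrable, and $|\nabla G|/G=\mathsf K_{n/2}/\mathsf K_{n/2-1}\to1$ at infinity.

Put $\rho(a)=e^{b^\top a}(G(a)+b^\top\nabla G(a))$. For $\theta\ne0$ and small $|t|$, integration by parts gives
$$\int e^{ta^\top\theta}\rho(a)\,da=\frac{1-b^\top(t\theta+b)}{1-|t\theta+b|^2}=\frac12\Big(\frac1{1-th(\theta)}+\frac1{1+th(-\theta)}\Big).$$
The second equality follows from the factorization
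$$1-|t\theta+b|^2=(1-|b|^2)(1-th(\theta))(1+th(-\theta)).$$
By uniqueness of Laplace transforms, the signed measure $\rho\,da$ gives mass $e^{-t}/2$ to $\{a^\top\theta>th(\theta)\}$ for every $t\ge0$.

Since $|b|<1$, $\rho$ is positive outside a large ball. Restrict it to that region and normalize. The resulting density is bounded, has unbounded support and all moments finite, and satisfies (3) with $\Psi(t)=ce^{-t}$ for large $t$. Apply Lemma 1. ∎

### A.5 Proof of Theorem 1 iii)

*Necessity.* For $0<\eta<\alpha$ and $T\ge1$, let $\psi(t)=\min\{t^{\alpha+\eta},T^{2\eta}t^{\alpha-\eta}\}$. The ratio $\psi(st)/\psi(t)$ lies between $s^{\alpha-\eta}$ and $s^{\alpha+\eta}$. The number $M=\int\psi\,d\nu$ is finite and tends to infinity with $T$. Choose $T=T(\eta)$ so that $M\ge1/\eta$.

For fixed $\theta\ne0$, (3) gives, as $\eta\to0$,
$$M^{-1}\mathbb E\psi\big((a^\top\theta)_+\big)=M^{-1}\int\psi(th(\theta))\,d\nu(t)+O(\eta)\longrightarrow h(\theta)^\alpha.\tag{13}$$
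Define measures on the unit sphere by
$$\sigma_\eta(B)=M^{-1}\mathbb E\big[\psi(|a|)\,\mathbf 1\{a\ne0,\ a/|a|\in B\}\big].$$
We have $\psi(|a|)\le n^\alpha\sum_v\psi((a^\top v)_+)$, where $v$ runs over the signed coordinate vectors. So, by (13), the total masses stay bounded as $\eta\to0$.

Since $s^{\alpha\pm\eta}\to s^\alpha$ uniformly on $[0,|\theta|]$, the left side of (13) differs from $\int(u^\top\theta)_+^\alpha\,d\sigma_\eta$ by $o(1)$. Any weak limit point of $\sigma_\eta$ therefore satisfies (4).

*Sufficiency.* Let $a=Ru$, where $u$ has law proportional to $\sigma$, and $R$ is independent of $u$ with $\Pr\{R>r\}=r^{-\alpha}$ for $r\ge1$. This vector has index $\alpha$. By (4), it satisfies (3) with $\Psi(t)=ct^{-\alpha}$ for $t\ge\max_{\theta\in S}|\theta|$. ∎

### A.6 Property 3

Let $S$ be of class $C^\infty_+$ and put $m=4n+9$. For a bounded measurable function $\kappa$ on $K\times K$, define
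$$\mathcal T\kappa(\theta)=\iint_{K\times K}\mathbf1\{a_1^\top\theta>1\}\,\mathbf1\{a_2^\top\theta>1\}\,\kappa(a_1,a_2)\,da_1\,da_2.$$

**Property 3.** *If $e\in C^m(\mathbb R^n)$ vanishes on $S$ and outside $\frac32S$, then $e=\mathcal T\kappa$ on $2S$ for some $\kappa$ with $\|\kappa\|_\infty\le C\|e\|_{C^m}$. The constant depends only on $S$.*

*Proof:* We start with a class of functions that have such a representation. Let $\Lambda(s_1,s_2;y_1,y_2)$ be measurable, smooth in $(s_1,s_2)$, and zero when $\min\{s_1,s_2\}\le1$. Suppose $|\partial_{s_1}\partial_{s_2}\Lambda|\le M$. For $\theta\in2S$ and $y_1,y_2\in K$,
$$\Lambda(y_1^\top\theta,y_2^\top\theta;y_1,y_2)=\int_{[1,2]^2}\partial_{s_1}\partial_{s_2}\Lambda\;\mathbf1\{y_1^\top\theta>s_1\}\,\mathbf1\{y_2^\top\theta>s_2\}\,ds.$$
Substituting $y_i=s_ia_i$ shows that, on $2S$,
$$\iint_{K\times K}\Lambda(y_1^\top\theta,y_2^\top\theta;y_1,y_2)\,dy_1dy_2=\mathcal T\kappa(\theta)\quad\text{with }\|\kappa\|_\infty\le4^nM.\tag{14}$$

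Use a Whitney partition of unity outside $S$ to write $e=\sum_je_j$. Each $e_j$ is supported in a ball $B_j$ of center $\theta_j$ and radius $c_1d_j$, where $d_j=h(\theta_j)-1\in(0,1]$ and $c_1$ is a small constant. The balls have bounded overlap, so $\sum_j\operatorname{vol}B_j\le C$. Since $e$ vanishes on $S$, Taylor's formula gives
$$\|e_j\|_{C^{n+3}}\le Cd_j^{\,m-n-3}\|e\|_{C^m}.$$

Fix $j$, and put $d=d_j$, $y_0=\nabla h(\theta_j)/(1+d/8)$ and $\delta=c_2d$. Then $h_*(y_0)\le1-d/9$ and $y_0^\top\theta_j\ge1+7d/9$. If $c_1,c_2\le1$ are small enough, depending only on $S$, then:

- the ball $B(y_0,2\delta)$ lies in $K$;
- $y^\top\theta\ge1+d/2$ for $y\in B(y_0,\delta)$ and $\theta\in B_j$;
- $\delta|\theta|\le d/8$ on $2S$.

Take smooth step functions $\zeta_1,\zeta_2$ with derivatives $O(1/d)$. Let $\zeta_1$ rise from $0$ to $1$ on $[1+d/4,1+d/2]$, and let $\zeta_2$ do so on $[1,1+d/8]$. For $y_1\in B(y_0,\delta)$, $|y_2-y_1|<\delta$ and $\theta\in2S$, we then have
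$$\zeta_1(y_1^\top\theta)e_j(\theta)=e_j(\theta),\qquad\zeta_1(y_1^\top\theta)\,\zeta_2(y_2^\top\theta)=\zeta_1(y_1^\top\theta).\tag{15}$$

In the inversion formula $e_j(\theta)=(2\pi)^{-n}\int\hat e_j(\omega)e^{i\omega^\top\theta}d\omega$, substitute
$$\omega=\mu\,(y_2-y_1),\qquad\mu=(\delta^2-|y_2-y_1|^2)^{-1}.$$
For fixed $y_1$, this maps $B(y_1,\delta)$ bijectively onto $\mathbb R^n$. Its Jacobian is $\mathcal J=\mu^{n+1}(\delta^2+|y_2-y_1|^2)\le2\mu^{n+1}$. Insert the cutoffs using (15), and average over $y_1\in B(y_0,\delta)$. This represents $e_j$ as the left side of (14), with
$$\Lambda=\frac{\hat e_j(\omega)\,\mathcal J}{(2\pi)^n\operatorname{vol}B(y_0,\delta)}\;\zeta_1(s_1)\zeta_2(s_2)\,e^{i\mu(s_2-s_1)}$$
for the above pairs $(y_1,y_2)$, and $\Lambda=0$ for all others.

Since $1/d\le\mu\le\delta^{-2}(1+|\omega|)$,
$$|\partial_{s_1}\partial_{s_2}\Lambda|\le Cd^{-n}\mu^{n+3}|\hat e_j(\omega)|\le Cd^{-3n-6}\operatorname{vol}(B_j)\,\|e_j\|_{C^{n+3}}\le C\operatorname{vol}(B_j)\,\|e\|_{C^m}.$$
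Sum the resulting kernels over $j$ and take the real part. ∎

### A.7 Proof of Theorem 2

*An approximate solution with one row.* Let $\beta=(n-1)/2$. Near $\partial K$, take $\rho=\sum_{j<m}(1-h_*)^ju_j$, with $u_j$ smooth and homogeneous of degree zero. By (8), the $j$-th term does not affect the Taylor coefficients of $r^{-\beta}R_\theta(1-r)$ of order below $j$. It changes the coefficient of order $j$ by $c_j(\theta)u_j(\nabla h(\theta))$, which can be any smooth function on $\partial S$.

We can therefore choose the $u_j$ successively so that the constant coefficient is $1$ and those of orders $1,\dots,m-1$ vanish. In particular $u_0>0$. Modify $\rho$ away from $\partial K$ and normalize it, to obtain a probability density on $K$ with a positive lower bound.

Let $V(\theta)=\int_{a^\top\theta>1}\rho\,da$ and $r=1-1/h(\theta)$. For small $r\ge0$, integrating the section density gives
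$$V(\theta)=c_0r^{\beta+1}+r^{\beta+1+m}\tilde A(\theta),$$
where $c_0>0$ is a constant and $\tilde A$ is smooth. Hence
$$2V-V^2=\Phi(h)+e_0,\qquad\Phi(h)=2c_0r^{\beta+1}-c_0^2r^{2\beta+2},$$
and the derivatives of $e_0$ of order $j\le m$ are $O(r^{m+1-j})$.

Extend $e_0$ by zero on $S$. Take a smooth function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$, and put $e=\chi((h-1)/\eta)\,e_0$. Then $\|e\|_{C^m}=O(\eta)$ as $\eta\to0$. Property 3 gives $\kappa$ with $\mathcal T\kappa=e$ on $2S$ and $\|\kappa\|_\infty=O(\eta)$.

*Coupling two rows.* Let $\pi$ be the uniform density on $K/2$, let $\kappa_1,\kappa_2$ be the marginals of $\kappa$, and put
$$\kappa'=\kappa-\kappa_1\otimes\pi-\pi\otimes\kappa_2+\Big(\iint\kappa\Big)\,\pi\otimes\pi.$$
Both marginals of $\kappa'$ vanish, and $\|\kappa'\|_\infty=O(\eta)$. A row in $K/2$ is never violated on $2S$, so $\mathcal T\kappa'=e$ there.

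For small $\eta$, the function $\rho\otimes\rho+\kappa'$ is thus a probability density on $K\times K$ with both marginals equal to $\rho$. Draw $(a_1,a_2)$ from it. By inclusion–exclusion, the joint constraint $a_1^\top\theta\le1$, $a_2^\top\theta\le1$ satisfies
$$\mathsf{Viol}=2V-(V^2+e)=\Phi(h)\qquad\text{for }1\le h\le1+\eta/2,$$
and $\mathsf{Viol}=0$ on $S$. This is (3) with $\Psi$ continuous and $\Psi(t_0)>0$. Lemma 1 completes the proof. ∎
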